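# A Short and Direct Approach to the Sensitivity Analysis of PolyRank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider PolyRank, the method of Oliveira, Ailon and Davidov (2018) for estimating the merits of $I$ items together with a comparison function whose inverse is a polynomial of degree $D$. Its main guarantee is a sensitivity theorem, which bounds the errors in the fitted probabilities, parameters and comparison function by the error in the input. We give a simpler proof, in which one triangle inequality replaces the matrix perturbation argument. The constants also improve: in the parameter bound, the factor $U(1+4LU)\sqrt{D(I+D)}$ becomes $8U$, where $L$ and $U$ are the regularity constants of the model. One clause of the published theorem needs a qualification. Its maximum-norm bound holds, with a smaller constant, when the fit is made in the maximum norm. For the least squares fit we show that the printed constant is false, and we prove the bound with the optimal order of growth in $I$.

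**Keywords:** linear stochastic transitivity, statistical ranking, sensitivity analysis, residual bounds

## 1. Introduction

Players, products and candidates are often ranked from comparisons made two at a time. Let $p_{ij}$ be the probability that item $i$ beats item $j$, and let $P=[p_{ij}]$. A linear stochastic transitivity model postulates that

$$p_{ij}=F(\mu_i-\mu_j) \tag{1}$$

for a vector of merits $\mu$ and a symmetric distribution function $F$, called the comparison function. Thurstone (1927) takes $F$ to be normal, while Bradley and Terry (1952) take it to be logistic. Once $F$ is fixed, the merits can be fitted by least squares. On a complete comparison graph this amounts to taking row sums (Huber, 1963). See Singh et al. (2024) for least squares on general graphs.

There are several ways to avoid fixing $F$. One is to assume only strong stochastic transitivity (SST), which requires $p_{ik}\ge\max\{p_{ij},p_{jk}\}$ whenever $p_{ij},p_{jk}\ge 1/2$ (Shah et al., 2015). Another is to keep (1) and learn $F$. Oliveira, Ailon and Davidov (2018), henceforth OAD, do so by modelling $F^{-1}$ as a polynomial, and call their procedure PolyRank. More recently, Song et al. (2026) handle an unknown $F$ with the help of a continuous covariate, and Yamasaki (2026) learns it by isotonic regression. These later papers study different estimators.

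The central result on PolyRank is Theorem 4 of OAD, the sensitivity theorem for a correctly specified model. Their concentration and risk bounds rest on it and on its weighted version. The only earlier proof we know is the original one, which compares two linear systems, one built from the true probabilities and one from the fitted probabilities.

**Our Contribution.** We show that the second system is unnecessary. Substituting the fitted parameters into the *true* system leaves a residual that is small by the triangle inequality. This gives the parameter bound and the function bound together, with better constants. We also show that the printed function bound fails for least squares, and we determine the correct order of its constant.

Bounding an error through a residual is a standard device of numerical linear algebra (Higham, 2002). We retain two short arguments from OAD and prove both in full: the use of optimality to bound the fitted probabilities, and the use of row sums to preserve order. The fact that SST orders the rows of a matrix is classical; see Tversky and Russo (1969) for its strict form.

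## 2. Formulation and Estimation

**Formulation.** The setting is that of OAD. Fix $I\ge2$, $D\ge1$ and $L,U>0$. We call $b=(b_0,\dots,b_D)$ and $u\in\mathbb R^I$ *feasible* if they satisfy the following.

A$_1$ *(Parametric Assumption): The quantile function is $Q_b(p)=\sum_{k=0}^D b_kp^k$ on $[0,1/2]$. It vanishes at $1/2$ and is extended to $[0,1]$ by $Q_b(1-p)=-Q_b(p)$.*

A$_2$ *(Lipschitz Assumption): $Q_b'\ge 1/L$ on $[0,1/2]$, and $\|b\|_\infty\le U$.*

A$_3$ *(Scaling Assumption): $b_0=-1$ and $\sum_i u_i=0$.*

The comparison function $F_b$ is the inverse of $Q_b$ on $[-1,1]$, extended by $0$ to the left and by $1$ to the right. The condition on $Q_b'$ says exactly that $F_b$ is $L$-Lipschitz on $\mathbb R$.

Let $\Delta u=[u_i-u_j]$. Functions act on matrices entrywise. The norms $\|\cdot\|_q$ are also entrywise, so $\|\cdot\|_2$ is the Frobenius norm. The model is *realizable* if

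$$Q_\beta(P)=\Delta\mu \tag{2}$$

for some feasible $(\beta,\mu)$. Equivalently, $P=F_\beta(\Delta\mu)$ with all merit differences in the support $[-1,1]$. This is the sense in which OAD use (1) in their linear system and their proofs, and we assume it throughout.

A$_4$ *(Connectivity & Diversity Assumption): There are $I+D-1$ distinct edges $(i,j)$, oriented so that $p_{ij}\le1/2$, for which the following square matrix $A$ is invertible. It maps $(b_1,\dots,b_D,u)$ to the vector with one coordinate*

$$\sum_{k=1}^D b_kp_{ij}^k-u_i+u_j$$

*for each selected edge, and with last coordinate $\sum_i u_i$.*

Fix any such selection. Let $\kappa_q$ be the $\ell_q$ operator norm of $A^{-1}$. Thus $\kappa_\infty=\max_i\sum_j|A^{-1}_{ij}|$, and $\kappa_2$ is at most the Frobenius norm $\|A^{-1}\|_2$.

**Estimation.** The input is any $\hat P\in[0,1]^{I\times I}$ with $\hat p_{ij}+\hat p_{ji}=1$. PolyRank returns

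$$(\hat\beta,\hat\mu)\in\operatorname*{argmin}_{(b,u)\text{ feasible}}\|Q_b(\hat P)-\Delta u\|_q,\qquad P^*=F_{\hat\beta}(\Delta\hat\mu). \tag{3}$$

The default is least squares, $q=2$, and OAD also allow $q=\infty$. Our results hold for every minimizer. We write $\theta=(\beta_1,\dots,\beta_D,\mu)$ and define $\hat\theta$ likewise. Omitting the constant coefficient loses nothing, since $\hat\beta_0=\beta_0$.

## 3. Sensitivity Analysis

We first state the main theorem and compare it with the published version. We then examine the case where the fit and the input error are measured in different norms. All proofs are in Appendix A.

### 3.1. Realizable Case

**Theorem 1** *Let $q\in\{2,\infty\}$, let $(\hat\beta,\hat\mu)$ solve (3), and put $\varepsilon=\|\hat P-P\|_q$. Then*

$$\|P^*-P\|_q\le(1+4LU)\,\varepsilon, \tag{4}$$

$$\|\hat\theta-\theta\|_q\le 8U\kappa_q\,\varepsilon, \tag{5}$$

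$$\max_{x\in[-1,1]}|F_{\hat\beta}(x)-F_\beta(x)|\le 8LU\kappa_\infty\,\varepsilon. \tag{6}$$

*If $q=2$ and $\hat P$ satisfies SST, then $\hat\mu_i<\hat\mu_j$ if and only if $\hat p_{ij}<\hat p_{ji}$.*

Theorem 4 of OAD consists of their inequalities (16)–(18) and order preservation. With $q=2$, inequality (4) is their (16), and the order statement is the same as theirs.

Their (17) is (5) for $q=2$, but with the constant $U(1+4LU)\sqrt{D(I+D)}\,\|A^{-1}\|_2$. Since $1/L\le\beta_1\le U$, we have $LU\ge1$, and hence

$$(1+4LU)\sqrt{D(I+D)}\ge5\sqrt3>8.$$

So (5) is stronger.

Their (18) reads

$$\max_{x\in[-1,1]}|F_{\hat\beta}(x)-F_\beta(x)|\le K_2\|\hat P-P\|_\infty, \tag{7}$$

with $K_2\le16LDU^2\kappa_\infty$. Since $U\ge|\beta_0|=1$, inequality (6) with $q=\infty$ improves this constant by the factor $2DU\ge 2$. The case $q=2$ is settled in Section 3.2.

**Remark 1** The original proof of the parameter bound forms a second matrix $A(P^*)$ and applies a perturbation identity for two nonsingular systems. It then bounds $\hat\mu$ by a separate argument, converts between norms, estimates $A(P^*)-A(P)$ power by power, and inserts (4). The single line (10) below replaces all of these steps.

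**Remark 2** The perturbation identity also requires $\hat\theta$ to solve the second system exactly. This need not happen if, on a selected edge, $p^*_{ij}$ crosses $1/2$ or $\hat\mu_i-\hat\mu_j$ leaves $[-1,1]$. The residual argument covers these cases automatically.

### 3.2. Mismatched Norms

Since $\|\hat P-P\|_2\le I\|\hat P-P\|_\infty$, inequality (6) shows that the least squares fit satisfies (7) with

$$K_2=8LUI\kappa_\infty. \tag{8}$$

This is within the printed constant when $I\le2DU$. In general, a factor of order $I$ is unavoidable.

**Theorem 2** *Let $D=3$, $L=1$ and $U=3$. There is an absolute constant $C$ with the following property. For every even $I\ge84$ there are a realizable $P$, a selection of edges with $\kappa_\infty\le C$, and an input with $\|\hat P-P\|_\infty\le11/I$, such that every least squares fit satisfies*

$$\max_{x\in[-1,1]}|F_{\hat\beta}(x)-F_\beta(x)|\ge\frac1{144}.$$

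In these examples (7) requires $K_2\ge I/1584$, whereas $16LDU^2\kappa_\infty$ stays bounded. The printed constant is therefore false for least squares, and (8) has the optimal order in $I$.

The mechanism is the attenuation familiar from errors-in-variables regression (Fuller, 1987). Many small errors among evenly matched items reward a quantile function that is too flat at $1/2$. Theorem 2 plays no part in the proof of Theorem 1.

## 4. Convergence and Concentration

The same proof handles weights and incomplete graphs. Let $w_{ij}=w_{ji}\ge0$, and suppose that the set $E$ of edges of positive weight contains the selected edges. Put $\|X\|_W^2=\sum_{i<j}w_{ij}x_{ij}^2$. Obtain $A_W$ from $A$ by multiplying the row of each selected edge by $\sqrt{w_{ij}}$, and let $\kappa_W$ be the spectral norm of $A_W^{-1}$.

**Theorem 3** *Let $(\hat\beta,\hat\mu)$ solve (3) with the seminorm $\|\cdot\|_W$, and put $K=8U\kappa_W$. Then*

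$$\|P^*-P\|_W\le(1+4LU)\|\hat P-P\|_W,\qquad \|\hat\theta-\theta\|_2\le K\|\hat P-P\|_W.$$

*If, on each edge of $E$, $\hat p_{ij}$ is the frequency of wins in $nw_{ij}$ independent comparisons, then for every $t>0$,*

$$\mathbb P\big(\|\hat\theta-\theta\|_2\ge t\big)\le2|E|\exp\left(-\frac{2nt^2}{K^2|E|}\right).$$

This recovers the concentration bound in Theorem 8 of OAD, again with $8U$ in place of $U(1+4LU)\sqrt{D(I+D)}$.

## 5. Summary and Discussion

The sensitivity of PolyRank has a simple explanation. The fitted parameters nearly solve the model equations at $\hat P$, because they do at least as well as the true parameters. By Lipschitz continuity they nearly solve the equations at $P$. Those equations form an invertible linear system, so the fitted parameters are close to the truth.

Every least squares conclusion of the published theorem follows with the same or a better constant, except for the printed constant in (7). That constant is valid for the maximum-norm fit, while least squares requires an additional factor of order $I$. The perturbation in Theorem 2 is deterministic, and we have not determined the best dependence on $I$ under random sampling.

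## Appendix A. Proof of Theorems

We write $Q,F$ for $Q_\beta,F_\beta$, and $\hat Q,\hat F$ for $Q_{\hat\beta},F_{\hat\beta}$.

### A.1. Proof of Theorem 1

**Proof** Every feasible $Q_b$ is $4U$-Lipschitz, because $|Q_b'|\le U\sum_{k\ge1}k2^{1-k}=4U$. By optimality and (2),

$$\|\hat Q(\hat P)-\Delta\hat\mu\|_q\le\|Q(\hat P)-Q(P)\|_q\le4U\varepsilon. \tag{9}$$

Applying the $L$-Lipschitz function $\hat F$ to the two matrices on the left gives $\|\hat P-P^*\|_q\le4LU\varepsilon$, and (4) follows.

By (2) and A$_3$, the vector $A(\hat\theta-\theta)$ consists of the entries of $\hat Q(P)-\Delta\hat\mu$ on the selected edges, followed by a zero. Hence

$$\|A(\hat\theta-\theta)\|_q\le\|\hat Q(P)-\hat Q(\hat P)\|_q+\|\hat Q(\hat P)-\Delta\hat\mu\|_q\le8U\varepsilon. \tag{10}$$

This proves (5). Since $\|\cdot\|_\infty\le\|\cdot\|_q$, it also gives $\|\hat\beta-\beta\|_\infty\le8U\kappa_\infty\varepsilon$.

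For (6), symmetry lets us take $x=Q(p)$ with $p\le1/2$. Then $F(x)=p=\hat F(\hat Q(p))$, so

$$|\hat F(x)-F(x)|\le L|Q(p)-\hat Q(p)|\le L\sum_{k=1}^D2^{-k}|\hat\beta_k-\beta_k|\le8LU\kappa_\infty\varepsilon.$$

Finally, let $q=2$ and let $\hat P$ satisfy SST. As $\hat Q(\hat P)$ is antisymmetric and $\sum_i\hat\mu_i=0$, the normal equations in $u$ give

$$\hat\mu_i=\frac1I\sum_k\hat Q(\hat p_{ik}).$$

Suppose that $\hat p_{ij}\ge1/2$. Then $\hat p_{ik}\ge\hat p_{jk}$ for every $k$. Indeed, this follows from SST on $(i,j,k)$ if $\hat p_{jk}\ge1/2$, and from SST on $(k,i,j)$ if $\hat p_{ki}\ge1/2$. In the remaining case $\hat p_{jk}<1/2<\hat p_{ik}$. Since $\hat Q$ is strictly increasing, $\hat\mu_i\ge\hat\mu_j$, and the term $k=j$ makes this strict when $\hat p_{ij}>1/2$. Applying this to both $(i,j)$ and $(j,i)$ gives the stated equivalence. ■

### A.2. Proof of Theorem 2

We use Markov's inequality for polynomials (Borwein and Erdélyi, 1995, Chapter 5): on an interval of length $\ell$, a real polynomial $h$ of degree at most $d$ satisfies $\max|h'|\le(2d^2/\ell)\max|h|$.

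**Proof** *The instance.* Let $n=I-3$, which is odd and at least $81$. Take $Q(p)=2p-1$, and let $\mu$ be the centered version of

$$t=(0,\dots,0,\tfrac14,\tfrac12,\tfrac34).$$

These parameters are feasible, and $p_{ij}=(1+t_i-t_j)/2$.

Arrange the first $n$ items, which are tied, on a circle. Define an $n\times n$ matrix $T$ with zero diagonal by setting $T_{ij}=1$ if $j$ is among the $(n-1)/2$ items following $i$, and $T_{ij}=-1$ for the other $j\ne i$. Then $T$ is antisymmetric and has zero row and column sums. Put

$$m=\|T\|_2=\sqrt{n(n-1)},\qquad\delta=10/m.$$

Since $m\ge I-4\ge80$, we have $\delta\le\min\{1/8,\,11/I\}$. Obtain $\hat P$ from $P$ by adding $\delta T$ to the tied block.

*The fit.* Let $c=\hat Q(1/2+\delta)>0$. On the tied block $\hat Q(\hat P)=cT$, which is orthogonal to every matrix of differences $[u_i-u_j]$. The optimal value in (3) is therefore at least $cm$.

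Compare it with the value at

$$Q_b(p)=-1+3p-2p^2\quad(p\le1/2),\qquad u_i=Q_b(p_{i1})-\text{const},$$

where the constant centers $u$. This point is feasible, since $Q_b'=3-4p\ge1$ on $[0,1/2]$. Its residual is $(\delta+2\delta^2)T$ on the tied block, and zero between tied and untied items. Each of the six remaining off-diagonal entries is, up to sign, a difference of two numbers in $[0,1]$. Hence $cm\le(\delta+2\delta^2)m+\sqrt6$, so

$$c\le\delta+2\delta^2+\frac{\sqrt6}{10}\,\delta\le\frac32\,\delta.$$

On $[0,1/2]$, the function $h=\hat Q-Q$ is a polynomial of degree at most three, with $h(1/2)=0$ and $h(1/2-\delta)=2\delta-c\ge\delta/2$. The mean value theorem gives $\max|h'|\ge1/2$. Markov's inequality then gives a point $p\in[0,1/2]$ with $|h(p)|\ge1/72$. At $x=\hat Q(p)\in[-1,0]$,

$$|F(x)-\hat F(x)|=\left|\frac{1+\hat Q(p)}2-p\right|=\frac{|h(p)|}2\ge\frac1{144}.$$

*The matrix $A$.* Select the edges $(1,j)$ for $2\le j\le I$, together with $(2,3)$, $(n+1,n+2)$ and $(n+2,n+3)$. These are $I+2=I+D-1$ edges. For arbitrary $(b_1,b_2,b_3,u)$, put

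$$y=A(b_1,b_2,b_3,u),\qquad g(x)=\sum_{k=1}^3b_k\Big(\frac{1-x}2\Big)^k,$$

so that $y_{ij}=g(t_j-t_i)-u_i+u_j$. For the last three selected edges, the combinations $y_{1i}+y_{ij}-y_{1j}$ equal

$$g(0),\qquad2g(\tfrac14)-g(\tfrac12),\qquad g(\tfrac14)+g(\tfrac12)-g(\tfrac34).$$

These three linear forms in $(b_1,b_2,b_3)$ are independent. Indeed, if all vanish, then $g$ agrees with $x\mapsto4g(\tfrac14)x$ at four points and hence everywhere, and $g(1)=0$ forces $g=0$.

The forms do not involve $I$, so $\sum_k|b_k|\le C_1\|y\|_\infty$ for an absolute constant $C_1$. The edges $(1,j)$ now give $|u_j-u_1|\le(C_1+1)\|y\|_\infty$. The last row of $A$ bounds the absolute value of the mean of $u$ by $\|y\|_\infty$. Thus $\|u\|_\infty\le(2C_1+3)\|y\|_\infty$. It follows that $A$ is invertible and $\kappa_\infty\le2C_1+3$. ■

### A.3. Proof of Theorem 3

**Proof** The seminorm $\|\cdot\|_W$ obeys the triangle inequality and is monotone in the absolute values of the entries. So (9) and (4) hold in this seminorm, with $\varepsilon=\|\hat P-P\|_W$. Since $\hat Q(P)-\Delta\hat\mu$ is antisymmetric, the orientation of the selected edges is immaterial, and (10) becomes

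$$\|A_W(\hat\theta-\theta)\|_2\le\|\hat Q(P)-\Delta\hat\mu\|_W\le8U\varepsilon.$$

This proves the parameter bound.

Consequently, $\|\hat\theta-\theta\|_2\ge t$ forces $w_{ij}(\hat p_{ij}-p_{ij})^2\ge t^2/(K^2|E|)$ on some edge of $E$. By Hoeffding (1963), the frequency of successes in $N$ independent Bernoulli trials deviates from its mean by at least $s$ with probability at most $2e^{-2Ns^2}$. Taking $N=nw_{ij}$ and summing over $E$ gives the result. ■

## References

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, 1995.

R.A. Bradley and M.E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 1952.

W.A. Fuller. *Measurement Error Models.* Wiley, 1987.

N.J. Higham. *Accuracy and Stability of Numerical Algorithms.* SIAM, second edition, 2002.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

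P.J. Huber. Pairwise comparison and ranking: optimum properties of the row sum procedure. *Annals of Mathematical Statistics*, 1963.

I.F.D. Oliveira, N. Ailon, and O. Davidov. A new and flexible approach to the analysis of paired comparison data. *Journal of Machine Learning Research*, 19(60):1–29, 2018.

N.B. Shah, S. Balakrishnan, A. Guntuboyina, and M.J. Wainwright. Stochastically transitive models for pairwise comparisons: statistical and computational issues. *arXiv:1510.05610*, 2015.

R. Singh, G. Iliopoulos, and O. Davidov. Least squares for cardinal paired comparisons data. *arXiv:2401.07018*, 2024.

H. Song, L. Qu, T. Yan, and Y. Chen. Semiparametric analysis for paired comparisons with covariates. *arXiv:2603.29333*, 2026.

L.L. Thurstone. A law of comparative judgment. *Psychological Review*, 1927.

A. Tversky and J.E. Russo. Substitutability and similarity in binary choices. *Journal of Mathematical Psychology*, 1969.

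R. Yamasaki. Isotonic Bradley-Terry model for paired comparison data. *arXiv:2608.02081*, 2026.
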